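# Few-Shot Reuse of Nonlinear Models with Heterogeneous Features: Labels, Shared Features and Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

The ReForm framework of Ye, Zhan, Jiang and Zhou [1] carries a model to a new feature space by optimal transport, guided by shared features. Its generalization theorem covers only linear models on an unchanged feature space. This paper treats nonlinear models whose $d$ features are linked to the new ones by an unknown one-to-one correspondence. Take any model with interactions of fixed order $k$ and bounded coefficient norm, under squared loss and a fourth-moment condition. If a random set of about $\bar d\ge1$ features is shared, a polynomial-time algorithm comes within any fixed $\varepsilon$ of the risk of the correctly aligned model using $\tilde O(d^k/\bar d^{\,k-1})$ labels. Learning from scratch can require order $d^k$ labels.

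The paper has four parts. First, we state the guarantee, which also covers independent noisy semantic links and, for Gaussian inputs, black-box models with bounded mean squared gradient (cf. Section 1). Second, we derive the transport solver behind it (cf. Section 2). Then, we prove a lower bound against low-degree tests that matches up to logarithmic factors when at most half the features are shared (cf. Section 3). Last, we discuss the scope of the results (cf. Section 4).

## 1 Theoretical Analysis of Nonlinear Heterogeneous Model Reuse

Consider an old and a current task with $d\ge2$ features each, padding if necessary. An unknown partial injection $\pi$ sends an old feature to its current counterpart, if it has one. Its matrix $\Pi$ has $\Pi_{ij}=1$ when $\pi(j)=i$, and zeros elsewhere.

A *weight tensor* $W$ assigns a finite-dimensional vector $W[u]$ to each $u\in[d]^k$. Norms and inner products of tensors are Euclidean. On the current task, $W$ defines a predictor $h_W(\mathbf x)\in\mathbb R^C$ through a known map that is linear in $W$. Its risk is $\mathcal L(W)=\mathbb E\|\mathbf y-h_W(\mathbf x)\|^2$. The only assumption on the data is that, for some $\kappa\ge1$,

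$$\mathbb E\|\mathbf y\|^4\le\kappa^4,\qquad \mathbb E\|h_W(\mathbf x)\|^4\le\kappa^4\|W\|^4\quad\text{for all }W. \tag{1}$$

The basic example is $h_W(\mathbf x)=\sum_uW[u]\,x_{u_1}\cdots x_{u_k}$, summed over tuples of distinct indices, with standard Gaussian features.

The *old model* is any tensor $W_0$ with $\|W_0\|\le1$ that vanishes on tuples with a repeated index. For a matrix $P$ and $J\subseteq[k]$, let $P_JW$ denote $P$ applied to each mode of $W$ in $J$. The benchmark is the correctly aligned model
$$W^*=\Pi_{[k]}W_0 .$$
We do not assume that $W^*$ generates the labels.

*Meta-information of strength* $\alpha\in(0,1]$ is one random matrix $\hat\Pi$ with independent entries, independent of the examples, such that

$$\mathbb E\hat\Pi=\Pi,\qquad \max_j\sum_i\mathbb E\hat\Pi_{ij}^2\le\frac1\alpha,\qquad \max_i\sum_j\mathbb E\hat\Pi_{ij}^2\le\frac1\alpha . \tag{2}$$

This models both sources of information used in [1].

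- **Shared features.** Each true pair is revealed independently with probability $\alpha=\bar d/d$. Put $1/\alpha$ on the revealed pairs and zero elsewhere.
- **Noisy semantic links.** True pairs are flagged with known probability $p$, and false pairs with known probability $q<p$, all independently. Then $\hat\Pi_{ij}=(\mathrm{flag}_{ij}-q)/(p-q)$ has strength $(p-q)^2/(p+dq)$. Most flags may be wrong.

**Theorem 1.** Fix $k\ge1$, $\kappa\ge1$ and $\delta\in(0,1)$. There is an algorithm with the following guarantee for every $\pi$, every old model $W_0$, every distribution satisfying Eq. 1, and every $\varepsilon\in(0,1/2]$. Given $W_0$, meta-information of known strength $\alpha$, and

$$N=O\!\left(\frac{d}{\alpha^{k-1}}\cdot\frac{\log^k(d/\varepsilon)}{\varepsilon^{5k}}\right) \tag{3}$$

i.i.d. examples, it returns $W$ with $\mathcal L(W)\le\mathcal L(W^*)+\varepsilon$ with probability at least $1-\delta$. The implied constant depends only on $k,\kappa,\delta$. The number of arithmetic operations and evaluations of $h$ is polynomial in $N$, $C$ and the size of $W_0$.

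The proof has three steps. We first state a solver that competes with the hidden $W^*$ on linear objectives. We then supply it with gradients of the risk. Finally, we combine its outputs by the Frank–Wolfe method [2].

*Proof:* The main tool is the following lemma, proved in Section 2. Put $B=(k+1)^k$, $c_k=2^k\sqrt{k!}$ and $K_0=B(8c_k+3)$.

**Lemma 1.** Let $\rho>0$ and $\eta\in(0,1]$. Suppose that in round $t=1,\dots,T$ one can draw fresh independent copies of a random tensor $Z_t$. Its law is determined by the earlier outputs and satisfies $\mathbb E\langle Z_t,H\rangle^2\le\rho^2\|H\|^2$ for all $H$. Let $R_t$ be the mean of this law. A solver given $W_0$ and $\hat\Pi$ can output tensors $H_t$, always with $\|H_t\|\le B$, such that with probability at least $1-\delta$,

$$\langle R_t,H_t\rangle\ge\langle R_t,W^*\rangle-K_0\rho\eta\qquad\text{for all }t\le T. \tag{4}$$

It makes $O\big(d\,\alpha^{1-k}\eta^{-4k}(T\log(dT))^k\big)$ draws. Its running time is polynomial in this number and the tensor size.

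Start from $W_1=0$. In round $t$, a fresh example defines $Z_t$ by
$$\langle Z_t,H\rangle=\langle\mathbf y-h_{W_t}(\mathbf x),\,h_H(\mathbf x)\rangle\quad\text{for all }H.$$
Update $W_{t+1}=(1-a_t)W_t+a_tH_t$, where $a_t=2/(t+1)$. Then $\|W_t\|\le B$ throughout. By Eq. 1 and Cauchy–Schwarz, Lemma 1 applies with $\rho=\kappa^2(1+B)$.

Expanding the square gives
$$\mathcal L(W_{t+1})\le\mathcal L(W_t)-2a_t\langle R_t,H_t-W_t\rangle+4\kappa^2B^2a_t^2,$$
$$\mathcal L(W^*)\ge\mathcal L(W_t)-2\langle R_t,W^*-W_t\rangle .$$
Put $\Delta_t=\mathcal L(W_t)-\mathcal L(W^*)-2K_0\rho\eta$. On the event in Eq. 4, we get $\Delta_{t+1}\le(1-a_t)\Delta_t+4\kappa^2B^2a_t^2$, and hence
$$t(t+1)\Delta_{t+1}\le(t-1)t\,\Delta_t+16\kappa^2B^2 .$$
Summing yields $\Delta_{T+1}\le16\kappa^2B^2/(T+1)$. Choose $T=\lceil32\kappa^2B^2/\varepsilon\rceil$ and $\eta=\varepsilon/(4K_0\rho)$. The excess risk is at most $\varepsilon$, and the number of draws is as in Eq. 3. ∎

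With shared features and fixed $\varepsilon$, Eq. 3 reads $\tilde O(d^k/\bar d^{\,k-1})$. It falls from about $d^k$ at $\bar d=1$ to about $d$ when any fixed fraction of the features is shared. Computation can also take the place of shared features.

**Corollary 1.** Let $1\le s\le d$. Without meta-information, the guarantee of Theorem 1 holds with $\alpha=s/d$ in Eq. 3, at the price of a factor $d^{O(s)}$ in running time.

*Proof:* Select each old feature independently with probability $s/d$. With probability at least $1-\delta/3$, at most $3s/\delta$ are selected. For each of the at most $(d+1)^{3s/\delta}$ guesses of $\pi$ on them, run Theorem 1 on the same examples with parameters $\varepsilon/2$ and $\delta/3$. The correct guess supplies meta-information of strength $s/d$.

Every output has norm at most $B$, so its loss has second moment at most $\kappa^4(1+B)^4$. Median-of-means estimates from $O(\varepsilon^{-2}s\log d)$ fresh examples therefore give all the risks within $\varepsilon/4$, with probability at least $1-\delta/3$. These examples fit within Eq. 3. Return the output with the least estimate. ∎

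The old model need not be a polynomial. The next statement applies to a network of any depth that satisfies its moment bounds.

**Corollary 2.** Let $\mathbf x\sim\mathcal N(0,I_d)$ and $\mathbb E\|\mathbf y\|^4\le1$, and let $\pi$ be a permutation. Let $f:\mathbb R^d\to\mathbb R^C$ be a locally Lipschitz black box with $\mathbb E\|f\|^4\le1$ and $\mathbb E\|\nabla f\|_F^2\le\Lambda$. Fix $\Lambda>0$, $\varepsilon$, $\delta$ and the strength $\alpha$ of the meta-information. Then $d\,(\log d)^{O(1)}$ labels and polynomial time suffice to find, with probability at least $1-\delta$, a predictor with risk at most
$$\mathbb E\|\mathbf y-f(x_{\pi(1)},\dots,x_{\pi(d)})\|^2+\varepsilon .$$
The exponents of the logarithm and of the running time depend on $\Lambda/\varepsilon^2$.

*Proof:* We use two standard Gaussian facts [3]. The orthonormal Hermite coefficients satisfy $\sum_\nu|\nu|\,\|f_\nu\|^2=\mathbb E\|\nabla f\|_F^2$. A polynomial $g$ of degree at most $k$ satisfies $\|g\|_{L^4}\le3^{k/2}\|g\|_{L^2}$, and this extends to vector values by Minkowski's inequality.

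For $k=\lceil256\Lambda/\varepsilon^2\rceil$, truncation at degree $k$ has $L^2$ error at most $\varepsilon/16$. Estimating the retained coefficients from $n_0$ evaluations of $f$ at Gaussian points has expected total squared error at most $3^k(d+1)^k/n_0$. Project the estimate onto the unit ball. With polynomially many evaluations and no labels, we thus obtain $\tilde f$ of degree at most $k$ with $\|\tilde f\|_{L^2}\le1$ and $\|f-\tilde f\|_{L^2}\le\varepsilon/8$, with probability at least $1-\delta/2$. Replacing $f$ by $\tilde f$ changes the benchmark risk by at most $\varepsilon/2$.

Add $k$ dummy features matched to themselves, and append an identity block to $\hat\Pi$. Consider pairs $(u,e)$ in which $u$ has distinct indices and $e\in\mathbb Z_{\ge0}^k$ has sum at most $k$. Require $e_j=0$ exactly when $u_j$ is a dummy. Such a pair names the orthonormal Hermite polynomial $\phi_{u,e}$ of degree $e_j$ in $x_{u_j}$. Let $n_{u,e}$ be the number of names of that polynomial, which is invariant under permutations of the real features.

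Let $W[u]$ list one vector $W[u]_e\in\mathbb R^C$ for each $e$, and set
$$h_W=\sum_{(u,e)}n_{u,e}^{-1/2}\,W[u]_e\,\phi_{u,e}.$$
Then $\|h_W\|_{L^2}\le\|W\|$, so Eq. 1 holds with $\kappa=3^{k/2}$. Let $W_0[u]_e$ be $n_{u,e}^{-1/2}$ times the corresponding coefficient of $\tilde f$, and set all other entries to zero. Then $\|W_0\|\le1$, and $h_{W^*}$ is the aligned $\tilde f$. Apply Theorem 1 with $\varepsilon/2$ and $\delta/2$. ∎

**Remark 1.** The hypothesis transfer bounds in [1], [4] assume that the old model is already expressed in the current features. Recent heterogeneous guarantees concern different settings, namely linear regression with imputed covariates [5] and nonparametric transfer from a black box [6].

**Remark 2.** The closest algorithmic work requires structure in the object being aligned. Chandrasekaran and Jordan [7] give time–data trade-offs for denoising a known banded matrix under an unknown permutation. Matching from given or guessed seeds [8], [9], [10] is analyzed for random graphs and matrices. Linearizing an objective on a guessed sample goes back to work on dense instances [11], and noisy predictions play a similar role in [12]. To our knowledge, no earlier result gives Eq. 3 for arbitrary models, even for $k=2$.

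## 2 Derivation of the Transport Solver

This section proves Lemma 1. The solver moves the modes of $W_0$ from old to current coordinates, a few modes at a time. Each move is an assignment problem. Let $b$ be the least odd integer that is at least $8\ln(2TBd^{2k}/\delta)$, and set

$$\gamma=\frac{\eta^2\delta}{2kTBb},\qquad \beta=\alpha\gamma,\qquad \tau=\eta^2\beta,\qquad n=\lceil d\,\eta^{-4}\tau^{1-k}\rceil . \tag{5}$$

We drop the round index, and note that $\|R\|\le\rho$. For $I\subseteq[k]$ and $u\in[d]^I$, the slice $A[u]$ fixes the indices of the modes $I$ to $u$. The slice $A[u,v]$ fixes further modes to $v$.

**Splitting the model.** Random columns of $\hat\Pi$ give a reliable estimate for a slice when its mass is spread out. Every tensor can be split into a controlled number of such slices and a small remainder.

**Lemma 2.** Let $\|A\|\le1$ and $\emptyset\ne J\subseteq[k]$. In polynomial time one can write $A=\sum_{I\subseteq J}A_I$, with disjoint supports and $\|A_\emptyset\|\le\eta$, so that for each $I\ne\emptyset$:

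(a) at most $d\eta^{-2}\tau^{1-|I|}$ tuples $u\in[d]^I$, called *cores*, have $A_I[u]\ne0$;

(b) $\|A_I[u,v]\|^2\le\tau^{|K|}\|A_I[u]\|^2$ for all $u\in[d]^I$, $K\subseteq J\setminus I$ and $v\in[d]^K$.

*Proof:* Start with remainder $A$. For $\emptyset\ne I\subseteq J$, call $u\in[d]^I$ heavy if its slice of the remainder has squared norm at least $\eta^2\tau^{|I|-1}/d$. While a heavy tuple exists, choose one with $|I|$ largest and move its slice to $A_I$.

No tuple is chosen twice, and the total squared norm is at most one. This gives (a). No proper extension of a chosen tuple is heavy at the time of the choice, which gives (b). At termination, the $d$ slices along any one mode of $J$ each have squared norm below $\eta^2/d$. Take this remainder as $A_\emptyset$. ∎

**Transporting the pieces.** The procedure $\mathrm{Move}(A,J)$ takes a tensor whose modes $J$ are still in old coordinates. If $J=\emptyset$, it returns $A$. Otherwise it applies Lemma 2 and, for each nonempty $I\subseteq J$ with $J'=J\setminus I$, does the following.

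1. For every core $u$ and every $u'\in[d]^I$, estimate the profit
$$c(u,u')=\langle R[u'],\,\Pi_{J'}A_I[u]\rangle .$$
2. Find a partial matching of cores to $[d]^I$ with the largest estimated total profit.
3. Set $A_I'[u']=A_I[u]$ for each matched pair, and set the other slices to zero.

It returns $\sum_{I\ne\emptyset}\mathrm{Move}(A_I',J\setminus I)$.

The solver outputs $H=\mathrm{Move}(W_0,[k])$. The calls correspond to sequences of disjoint nonempty subsets of $[k]$, so there are at most $B$ of them. Each call obeys the following invariant.

> (∗) The nonzero entries of $A$ are entries of $W_0$, each used at most once, with their indices in the modes $J$ unchanged.

In particular $\|A\|\le1$, and so $\|H\|\le B$.

**Estimating the profits.** Step 1 takes the median of $b$ repetitions. In one repetition, *open* each column of $\hat\Pi$ that has never been opened, independently with probability $\gamma$. Let $P$ equal $\hat\Pi/\gamma$ on the newly opened columns and zero elsewhere. Let $\bar Z$ be the average of $n$ fresh draws. For all pairs at once, compute
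$$\tilde c(u,u')=\langle\bar Z[u'],\,P_{J'}A_I[u]\rangle .$$
Let $\Pi'$ be $\Pi$ with the previously opened columns set to zero. Let $c'$ be the profit with $\Pi'$ in place of $\Pi$.

**Lemma 3.** Conditionally on everything before the repetition,
$$\|\tilde c(u,u')-c'(u,u')\|_{L^2}\le\sigma(u,u'):=c_k\|A_I[u]\|\left(\eta\|R[u']\|+\frac{\rho}{\sqrt{n\beta^{|J'|}}}\right).$$

*Proof:* The unopened columns are independent of the past. Thus $E=P-\Pi'$ is centered and has independent columns. Two entries in one column are uncorrelated, because $\Pi_{ij}\Pi_{i'j}=0$ for $i\ne i'$. By Eq. 2, the matrix $(\mathbb EE_{ij}^2)$ has row and column sums at most $1/\beta$.

Fix $K\subseteq J'$. Let $a_{v',v}$, for $v',v\in[d]^K$, be vectors that vanish when $v$ has a repeated index. Distinct monomials in $E$ that use each column at most once are orthogonal. Each such monomial arises from at most $k!$ pairs $(v',v)$. Therefore

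$$\mathbb E\Big\|\sum_{v',v}a_{v',v}\prod_{j\in K}E_{v'_jv_j}\Big\|^2\le k!\sum_{v',v}\|a_{v',v}\|^2\prod_{j\in K}\mathbb EE_{v'_jv_j}^2 . \tag{6}$$

Expand $P_{J'}=\sum_{K\subseteq J'}E_K\Pi'_{J'\setminus K}$. By (∗), Eq. 6 applies to both of the following choices.

First, take $a_{v',v}=\langle R[u',v'],\Pi'_{J'\setminus K}A_I[u,v]\rangle$. Lemma 2(b) and the row sums bound the right side of Eq. 6 by
$$k!\,(\tau/\beta)^{|K|}\,\|A_I[u]\|^2\,\|R[u']\|^2 .$$
Since $\tau/\beta=\eta^2$, the triangle inequality over $K\ne\emptyset$ gives
$$\big\|\langle R[u'],P_{J'}A_I[u]\rangle-c'(u,u')\big\|_{L^2}\le c_k\eta\,\|A_I[u]\|\,\|R[u']\| .$$

Second, take $a_{v',v}=\mathbf e_{v'}\otimes\Pi'_{J'\setminus K}A_I[u,v]$, where $\mathbf e_{v'}$ is a standard basis tensor. The column sums give
$$\|P_{J'}A_I[u]\|_{L^2}\le c_k\beta^{-|J'|/2}\|A_I[u]\| .$$
Since $\bar Z$ is independent of $P$, the term $\langle(\bar Z-R)[u'],P_{J'}A_I[u]\rangle$ has $L^2$ norm at most $\rho/\sqrt n$ times this bound. Adding the two errors proves the lemma. ∎

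*Proof of Lemma 1:* There are at most $TBb$ repetitions. Let $\Omega$ be the set of columns ever opened, and let $W_0^\Omega$ be the part of $W_0$ with some index in $\Omega$. Then
$$\mathbb E\|W_0^\Omega\|^2\le kTBb\gamma=\eta^2\delta/2 .$$
So $\|W_0^\Omega\|\le\eta$ with probability at least $1-\delta/2$.

Let $A_I^\Omega$ be the part of $A_I$ with an index from $\Omega$ in some mode of $J'$. By (∗), $\|A_I^\Omega\|\le\|W_0^\Omega\|$. In every repetition,
$$|c'(u,u')-c(u,u')|\le\|R[u']\|\,\|A_I^\Omega[u]\| .$$

By Lemma 3, each repetition has $|\tilde c-c'|\le2\sigma$ with conditional probability at least $3/4$. By the Azuma–Hoeffding inequality, a majority do so except with probability $e^{-b/8}$. Take a union bound over at most $TBd^{2k}$ profits. With probability at least $1-\delta/2$, every median $\hat c$ satisfies

$$|\hat c(u,u')-c(u,u')|\le2\sigma(u,u')+\|R[u']\|\,\|A_I^\Omega[u]\| . \tag{7}$$

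Assume both events. Lemma 2(a), Eq. 5 and $\tau\le\beta\le1$ give
$$\frac{\#\text{cores}}{n\beta^{|J'|}}\le\frac{d\eta^{-2}\tau^{1-k}}{n}\le\eta^2 .$$
A matching uses each $u$ and each $u'$ at most once. By Cauchy–Schwarz, the errors in Eq. 7 therefore sum to at most $(4c_k+1)\rho\eta$ over *every* matching.

One available matching sends $u$ to $\pi(u)$ coordinatewise, wherever this is defined. Its true profit is $\langle R,\Pi_JA_I\rangle$. The chosen matching has true profit $\langle R,\Pi_{J'}A_I'\rangle$. Hence
$$\langle R,\Pi_{J'}A_I'\rangle\ge\langle R,\Pi_JA_I\rangle-(8c_k+2)\rho\eta .$$
Discarding $A_\emptyset$ loses at most $\rho\eta$. A round contains at most $B$ matchings and $B$ discards, so summing over the recursion gives Eq. 4.

The number of draws is at most $TBbn$, which is the stated bound by Eq. 5. Each assignment problem has at most $d^k$ vertices per side, so the running time is polynomial. ∎

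**Remark 3.** Lemma 2 is a weighted form of the spread approximation of Kupavskii and Zakharov [13], which builds on [14]. Describing a feature through the shared ones and then solving a transport problem is the idea of [1]. The solver above transports whole groups of features, and uses the modes already moved when it moves the next ones.

**Remark 4.** The model $x_1x_2+x_3x_4+\cdots$ shows why groups help. When few features are shared, most features interact with none of them. The solver moves such pairs as units. Its output is in general not a relabeling of $W_0$, and it need not recover $\pi$.

## 3 Theoretical Analysis of the Computational Limit

Exhaustive search over $\pi$, followed by the validation step of Corollary 1, needs only $O(\varepsilon^{-2}d\log d)$ labels. Any obstruction at the level of Eq. 3 must therefore be computational. We prove one for low-degree tests, where degree $D$ serves as a proxy for running time $\exp(\tilde\Theta(D))$ [15].

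Fix a shared set $S\subseteq[d]$ of size $\bar d\le d/2$, and put $M=\binom dk$. For a $k$-subset $U$, write $x_U=\prod_{j\in U}x_j$. The old model is $M^{-1/2}\sum_Uw_Ux_U$, with independent standard Gaussian coefficients. We observe $w$ and $N$ examples
$$\mathbf x_t\sim\mathcal N(0,I_d),\qquad y_t=M^{-1/2}\sum_Uw'_U\,x_{t,U}+\xi_t,$$
where the noise variables $\xi_t$ are independent standard Gaussians. There are two hypotheses.

- Under $\mathbb P$, the old model is reusable: $w'_{\pi(U)}=w_U$, for a uniform permutation $\pi$ that fixes $S$ pointwise.
- Under $\mathbb Q$, we have $w'_U=w_U$ for $U\subseteq S$, and all other coefficients are drawn afresh.

Successful reuse distinguishes these hypotheses (Remark 5).

**Theorem 2.** For each $k\ge2$ there is a constant $K$ with the following property. Let $d\ge2k$ and $N,D\ge1$, and suppose
$$\zeta:=\frac{(N+D)(\bar d+D)^{k-1}}{d^k}\le\frac1K .$$
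Let $F\in L^2(\mathbb Q)$ be a polynomial of degree at most $D$ in the labels, whose coefficients are arbitrary measurable functions of the old model and the inputs. Then

$$|\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb Q}F|\le K\zeta^{1/4}\sqrt{\mathrm{Var}_{\mathbb Q}F}. \tag{8}$$

We first reduce Eq. 8 to moments of a quadratic form. We then expand these moments over pairings. Finally, we count the sample indices and the feature indices separately.

*Proof:* **Reduction to moments.** Let $\mathcal U$ be the family of $k$-sets not contained in $S$. Condition on the inputs and on $(w_U)_{U\subseteq S}$, and subtract the contribution of these coefficients from the labels. From now on, $w$ denotes $(w_U)_{U\in\mathcal U}$.

Put $\Psi_{tU}=x_{t,U}/\sqrt M$ for $U\in\mathcal U$, and
$$z=(I+\Psi\Psi^\top)^{-1/2}y,\qquad \Gamma=(I+\Psi\Psi^\top)^{-1/2}\Psi .$$
Under $\mathbb Q$, the vector $z$ is standard Gaussian and independent of $w$. Under $\mathbb P$ and given $\pi$, the vectors $z$ and $w$ are jointly Gaussian and each is standard. Their cross-covariance is $\Gamma P_\pi$, where $P_\pi\mathbf e_U=\mathbf e_{\pi(U)}$.

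Let $\mathsf h_m$ be the Hermite tensor of order $m$, normalized so that its second-moment matrix is the projection $\mathrm{Sym}$ onto symmetric tensors. Mehler's formula [3] gives
$$\mathbb E_{\mathbb P}[\mathsf h_m(z)\mid w,\pi]=(\Gamma P_\pi)^{\otimes m}\mathsf h_m(w).$$
The group average $\bar P_m=\mathbb E_\pi P_\pi^{\otimes m}$ is an orthogonal projection that commutes with $\mathrm{Sym}$. Expand $F$ in $\mathsf h_0(z),\dots,\mathsf h_D(z)$. The constant term has the same mean under both laws. Removing the conditioning and applying Cauchy–Schwarz gives

$$|\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb Q}F|^2\le\mathrm{Var}_{\mathbb Q}F\cdot\sum_{m=1}^DV_m,\qquad V_m=\mathbb E\,\mathrm{Tr}\big[(\Gamma^\top\Gamma)^{\otimes m}\bar P_m\mathrm{Sym}\big]. \tag{9}$$

Let $g\in\mathbb C^N$ be an independent standard complex Gaussian vector, so that $\mathbb E(gg^*)^{\otimes m}=m!\,\mathrm{Sym}$. Since $\Gamma^\top\Gamma\preceq\Psi^\top\Psi$,

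$$V_m\le\frac{\mathbb E(g^*\Psi P_\pi\Psi^\top g)^m}{m!}=\frac{1}{m!\,(k!M)^m}\sum_{s,t\in[N]^m}\sum_v\mathbb E\prod_{i=1}^m\bar g_{s_i}g_{t_i}\prod_{a=1}^kx_{s_i,\pi(v_{ia})}\,x_{t_i,v_{ia}} . \tag{10}$$

Here each row of $v\in[d]^{m\times k}$ has distinct entries, not all in $S$.

**Expansion over pairings.** Call $(i,a)$ a *slot*, and call its two $x$-factors its *left* and *right legs*. The $k$ left legs of a row form an *end*, as do its $k$ right legs. Color a slot *shared* if $v_{ia}\in S$, and *free* otherwise. There are at most $2^{km}$ colorings, and every row has a free slot.

By Wick's formula, the expectation over the inputs is a sum over pairings of the legs. Paired legs must have the same sample index and the same feature index. They therefore have the same color and lie in different ends. For a fixed coloring and pairing, the sum in Eq. 10 is the product of a sample factor and a feature factor, both nonnegative.

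The pairing joins the $2m$ ends into $q\le m$ connected components, each with at least two ends. Call a component *simple* if it consists of one left end and one right end. Let $n_1$ be the number of simple components, and put
$$r_*=\frac{m+n_1}2,\qquad \theta=\frac{\bar d+m}d,\qquad \mu=\frac md,\qquad \lambda=\theta^{k-1}\mu .$$
Taking $K\ge2^k$ ensures $D\le d/2$, so $\mu\le\theta\le1$.

**The sample factor.** Each component has a single sample index. Group the components by this index, and let $r$ be the number of groups. The expectation over $g$ vanishes unless each group $l$ has equally many left and right ends, say $b_l$ of each. In that case it equals $\prod_lb_l!$.

We have $\sum_lb_l=m$, and $b_l=1$ only for a group consisting of one simple component. Hence $r\le r_*$. If group $l$ has $q_l$ components, then $q_l\le b_l$, so $\prod_lb_l!\le m^{m-q}\prod_lq_l!$. The sum of $\prod_lq_l!$ over all partitions into $r$ groups is the Lah number $\binom{q-1}{r-1}q!/r!$. Thus the sample factor is at most

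$$\sum_{r\le r_*}\binom{q-1}{r-1}N^rm^{m-r}\le(2m)^m\max(1,N/m)^{r_*}. \tag{11}$$

**The feature factor.** Slots and pairs form disjoint cycles. Given $\pi$, one feature index determines all the others on its cycle. A shared cycle has at most $\bar d$ choices.

Call a pair *parallel* if it joins two left legs or two right legs. Let $n_\parallel$ count the free parallel pairs. A cycle has equally many left and right legs, so a cycle with one parallel pair has at least two. Each such free cycle has at most $d\le km/\mu$ choices.

Every other free cycle, with $\ell_j$ slots, requires a fixed point of $\pi^{\ell_j}$ outside $S$. Choose these points in turn, revealing their orbits. Before choice $j$, at most $\ell_1+\dots+\ell_{j-1}$ points have been revealed. On the remaining points $\pi$ is uniform, so the expected number of them in orbits of length at most $\ell_j$ is at most $\ell_j$. Each choice therefore contributes a factor of at most $km$.

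With $c_s$ shared cycles and $c_f$ free cycles, the feature factor is thus at most

$$\bar d^{\,c_s}(km)^{c_f}\mu^{-n_\parallel/2}. \tag{12}$$

**Combining the counts.** Over all pairings of the legs of $j$ slots,
$$\sum a^{\#\text{cycles}}=a(a+2)\cdots(a+2j-2).$$
Indeed, a fixed leg either closes its own slot or merges it with another in one of $2j-2$ ways. For a coloring with $n_s$ shared and $n_f$ free slots, this gives

$$\sum_{\text{pairings}}\bar d^{\,c_s}(km)^{c_f}\le(3kd)^{km}\,\theta^{n_s}\mu^{n_f}. \tag{13}$$

Now distribute the weight $\theta^{n_s}\mu^{n_f-n_\parallel/2}$ over the legs. A shared leg receives $\theta^{1/2}$. A free leg receives $\mu^{1/4}$ if its pair is parallel, and $\mu^{1/2}$ otherwise. Every end has a free leg, and simple components have no parallel pairs. So each end of a simple component has weight at most $\lambda^{1/2}$, and every other end has weight at most $\lambda^{1/4}$. Therefore

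$$\theta^{n_s}\mu^{n_f-n_\parallel/2}\le\lambda^{n_1+(m-n_1)/2}=\lambda^{r_*}. \tag{14}$$

Finally, $\lambda\max(1,N/m)\le\zeta\le1$ and $r_*\ge m/2$. Eqs. 10–14 yield
$$V_m\le\frac{(2m)^m}{m!}\left(\frac{(6kd)^k}{k!M}\right)^m\zeta^{m/2}\le(K_1\sqrt\zeta)^m,$$
where $K_1$ depends only on $k$. For $K$ large enough, $\sum_mV_m\le2K_1\sqrt\zeta$, and Eq. 9 gives Eq. 8. ∎

**Remark 5.** A learner yields a test. Train it on the first $N-1$ examples, and let $\ell$ be its squared error on the last one, truncated at $20$. Under $\mathbb P$, the aligned model has risk $1$. Excess risk at most $0.1$ with probability $0.99$ therefore implies $\mathbb E\ell\le1.3$.

Under $\mathbb Q$, the last label is Gaussian given the other observations, with variance at least $1+\|\psi^\perp\|^2$. Here $\psi^\perp$ is the part of the last row of $\Psi$ orthogonal to the other rows. The squared norm of the whole row has mean at least $3/4$ and variance $O(1/d)$. The projection removes at most $N/M$ in expectation. So for $N=o(d^k)$, every learner has
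$$\mathbb E\ell\ge\mathbb E\min(1.75\,\xi_1^2,20)-o(1)\ge1.7-o(1).$$
Declaring $\mathbb Q$ with probability $\ell/20$ thus has constant advantage. The same calculation shows that learning these models from scratch requires order $d^k$ labels.

**Remark 6.** Low-degree hardness for detecting correlation between two random graphs was proved in [16], and smooth trade-offs between time and signal strength are known for tensor PCA [17]. Theorem 2 concerns labeled examples at every fixed order, and it tracks the number of shared features jointly with the degree.

## 4 Discussion

**The role of shared features:** Fix the accuracy and the order $k$. Theorem 1 and Corollary 1 allow reuse in time $d^{O(s)}$ once
$$N\,(\bar d+s)^{k-1}\ \gtrsim\ d^k ,$$
up to logarithmic factors. For $\bar d\le d/2$ and $s=o(d)$, Theorem 2 shows that tests of degree $s$ fail when the left side is $o(d^k)$. About $d\log d$ labels always suffice with unlimited computation. Without shared features, low-degree tests need nearly as many labels to detect that the old model is useful as a learner needs to start from scratch. Sharing any fixed random fraction of the features closes this gap up to logarithmic factors.

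**The scope of the results:** Theorem 2 is unconditional for the stated tests, but it is not a lower bound for all algorithms. General conjectures that pass from low degree to running time have counterexamples [18]. We prove no matching bound for noisy links, and we have not optimized the dependence on $k$ and $\varepsilon$. Theorem 1 requires a partial one-to-one correspondence and the randomness in Eq. 2. An adversarially chosen shared set could consist entirely of features that the model ignores.
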